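# SHARP CONVERGENCE RATE OF SMOOTHED LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothed LASSO replaces the $\ell_1$ penalty by a smooth upper bound with parameter $\alpha$ and takes $K$ accelerated gradient steps. Mukherjee and Seelamantula proved an objective error of $\mathcal O(1/K)$ and suggested that the true rate might be better. We show that the same algorithm, with $\alpha=K^{6/5}$, has error $\mathcal O(K^{-6/5})$ on every LASSO problem. On one fixed problem, no choice of $\alpha$ does better. We assume neither a rank condition, nor uniqueness of the solution, nor strict complementarity. When the constant 3 in the momentum rule is replaced by $r\ge3$, the rate becomes $\mathcal O(K^{-2r/(r+2)})$. Setting the small entries of the last iterate to zero improves it to $\mathcal O(K^{-4r/(r+4)}\log^2K)$. For $r>4$, this surpasses the $K^{-2}$ rate of homotopy smoothing, using a single value of $\alpha$ and no restarts.

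***Index Terms*—** LASSO regression, Smoothing, Accelerated gradient descent, Averaging, Lower bounds.

## 1. INTRODUCTION

A standard way to estimate a sparse vector from linear measurements $y\in\mathbb R^m$ is the LASSO [1],
$$
f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1,\quad\lambda>0. \tag{1}
$$
First-order methods deal with the non-smooth penalty either by thresholding or by smoothing.

Proximal methods threshold in every iteration. FISTA [2] and OptISTA [3] have error $\mathcal O(1/K^2)$, and ISTA converges linearly on each fixed problem [4]. For quadratics over an $\ell_1$ ball, Ouyang [5] obtains the oracle rate $\mathcal O(1/K^3)$ by solving more expensive subproblems.

Smoothing methods [6, 7] use gradients of a differentiable surrogate. With the approximation of Schmidt et al. [8], the surrogate is
$$
f_\alpha(x)=\tfrac12\|y-\Phi x\|^2+\lambda\sum_i\phi_\alpha(x_i),\qquad
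\phi_\alpha(u)=|u|+\tfrac2\alpha\log\big(1+e^{-\alpha|u|}\big). \tag{2}
$$
Mukherjee and Seelamantula [9] apply Nesterov's method [10] to $f_\alpha$. They balance an optimization error $\mathcal O(\alpha/K^2)$ against a bias $\mathcal O(1/\alpha)$ and obtain $\mathcal O(1/K)$. To our knowledge, this is still the best bound for their algorithm.

Other work changes the algorithm. Adaptive smoothing [11] retains the rate $\mathcal O(1/K)$. Homotopy smoothing [12] restarts with increasing $\alpha$ and, under the error bound that the LASSO satisfies, reaches $K^{-2}$ up to logarithms. Richardson extrapolation over several smoothing levels [13] gives exponents approaching 2 on non-degenerate problems. Zhao and Huo [14] use a homotopy over another surrogate for the warm-up stage of a LASSO solver.

### 1.1. Our contribution

We analyze the momentum $(k-2)/(k+r-2)$ for $r\ge3$. The case $r=3$ is the algorithm of [9]. Theorem 1 gives the following rates on every LASSO problem.

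| Output | $\alpha$ | Error | Error for $r=3$ |
|---|---|---|---|
| Last iterate | $K^{2r/(r+2)}$ | $K^{-2r/(r+2)}$ | $K^{-6/5}$ |
| Last iterate, rounded once | $K^{2r/(r+4)}$ | $K^{-4r/(r+4)}\log^2K$ | $K^{-12/7}\log^2K$ |

Theorem 2 shows that the first row is optimal over all choices of $\alpha$ for every $r\notin\{6,10,14,\dots\}$. The second row reaches every exponent below 4, beyond those of [9, 11–13].

As in [12], the constants depend on the problem through an error bound. For the last iterate, we show that no rate better than $1/K$ holds with constants depending only on the parameters used in [9]. Our results concern smoothing methods and claim no advantage over the linear convergence of proximal methods.

The proof has to use the discreteness of the algorithm. In the continuous-time model of Su, Boyd and Candès [15], the error decays like $t^{-r}$ on quadratics, but only like $t^{-2r/3}$ at a kink [16, 17]. For $r=3$, the latter rate gives nothing beyond [9]. We show that the discrete steps extinguish the oscillations across the kinks, and that until then these oscillations pass little energy to the other coordinates.

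Several tools come from earlier work. The weighted energy and its exponent follow [15, 17], and the use of a projection in it follows [18]. The extra dissipation of discrete Nesterov steps was emphasized in [19]. The error bound is derived from Hoffman's lemma [20], as in [4]. Proposition 6 applies the classical idea of averaging fast oscillations.

## 2. SMOOTHED LASSO AND ITS SHARP CONVERGENCE ANALYSIS

In this section $\alpha\ge2$, and
$$
\sigma=\sigma_{\max}(\Phi),\qquad h=(\sigma^2+\lambda\alpha/2)^{-1/2},\qquad \tau=8\log\alpha/\alpha .
$$
The constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $(\Phi,y,\lambda,r)$ and the starting point $x_0$. So does the threshold implicit in "large $\alpha$". In particular, $h^2\asymp1/\alpha$ and $h^2\lesssim\tau\lesssim h$.

Since $\phi_\alpha'(u)=\tanh(\alpha u/2)$, the gradient of $f_\alpha$ is $h^{-2}$-Lipschitz. We write $D_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$.

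### 2.1. The smooth penalty and its properties

Let $X^*$ be the compact convex set of minimizers of $f$. The vector $\Phi x^*$ is the same for all $x^*\in X^*$, and hence so is $s=\Phi^T(y-\Phi x^*)$. Optimality means that $|s_i|\le\lambda$ and $s_ix_i^*=\lambda|x_i^*|$. Put
$$
N=\{i:|s_i|<\lambda\},\qquad S=\{i:|s_i|=\lambda\},
$$
$$
q(x)=\tfrac12\|\Phi(x-x^*)\|^2,\qquad \psi_i(u)=\lambda\phi_\alpha(u)-s_iu .
$$
Expanding the square gives
$$
f(x)-f^*=q(x)+\sum_i(\lambda|x_i|-s_ix_i),\qquad f_\alpha(x)-f^*=q(x)+\sum_i\psi_i(x_i). \tag{3}
$$

**Proposition 1** *The following hold uniformly in $u\in\mathbb R$.*

1. *$\psi_i(u)\ge(\lambda-|s_i|)|u|$, $\ |\psi_i'(u)|\le2\lambda$, and $\psi_i(u)=u\psi_i'(u)+\mathcal O(h^2)$.*
2. *$(\lambda^2-s_i^2)u=\psi_i(u)\psi_i'(u)+2s_i\psi_i(u)+\mathcal O(h^2)$.*
3. *If $i\in S$, then $\psi_i'$ has constant sign, and $\psi_i(u)\lesssim(\psi_i(u)+h^2)|\psi_i'(u')|$ whenever $u'=u+\mathcal O(h^2)$.*

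**Proof:** Part 1 follows from (2) and $|u|(1-|\phi_\alpha'(u)|)\le2|u|e^{-\alpha|u|}\lesssim1/\alpha$. The same estimate gives $u(\psi_i'(u)+s_i)^2=\lambda^2u+\mathcal O(h^2)$. Expanding and using part 1 gives part 2.

For part 3, assume by symmetry that $s_i=\lambda$, so $\psi_i'(u)=-2\lambda/(1+e^{\alpha u})$. If $u\le0$, then $|\psi_i'(u)|\ge\lambda$. If $u\ge0$, then $\psi_i(u)\le(2\lambda/\alpha)e^{-\alpha u}\le(2/\alpha)|\psi_i'(u)|$. Finally, $\log|\psi_i'|$ is $\alpha$-Lipschitz, so $|\psi_i'(u)|\asymp|\psi_i'(u')|$. ∎

### 2.2. Accuracy of the smooth approximation

Let $x_\alpha$ minimize $f_\alpha$, and put $\Delta(x)=f_\alpha(x)-f_\alpha(x_\alpha)$. Then
$$
\Delta(x)=\tfrac12\|\Phi(x-x_\alpha)\|^2+\lambda\sum_iD_{\phi_\alpha}(x_i,x_{\alpha,i}). \tag{4}
$$
Since $f\le f_\alpha\le f+\mathcal O(h^2)$,
$$
f(x)-f^*\le f_\alpha(x)-f^*=\Delta(x)+\mathcal O(h^2). \tag{5}
$$
By (3) and Proposition 1, this implies $\|x_{\alpha,N}\|\lesssim h^2$.

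Let $\hat x$ denote $x$ with all entries of modulus at most $\tau$ set to zero. This rounding nearly squares the bias.

**Proposition 2** *For every $x$,*
$$
f(\hat x)-f^*\le4\Delta(x)+n\sigma^2\tau^2+2\lambda\|x\|_1/\alpha^2 .
$$

**Proof:** Let $g=\frac12\|y-\Phi\,\cdot\|^2$ and $\tilde s=-\nabla g(x_\alpha)$, so that $\tilde s_i=\lambda\phi_\alpha'(x_{\alpha,i})$. Convexity and $|\tilde s_i|\le\lambda$ give $f^*\ge g(x_\alpha)+\langle\tilde s,x_\alpha\rangle$. Therefore
$$
f(\hat x)-f^*\le\tfrac12\|\Phi(\hat x-x_\alpha)\|^2+\sum_{|x_i|>\tau}(\lambda|x_i|-\tilde s_ix_i).
$$
The first term is at most $\|\Phi(x-x_\alpha)\|^2+n\sigma^2\tau^2$.

For the sum, consider $x_i>\tau$, the other sign being symmetric. With $a=x_{\alpha,i}$, the summand is $\lambda x_i(1-\phi_\alpha'(a))$. If $a\ge\tau/4$, this is at most $2\lambda x_i/\alpha^2$. If $a<\tau/4$, then $1+\alpha^4\ge2(1+\alpha^2)$ gives $1-\phi_\alpha'(\tau/2)\le\frac12(1-\phi_\alpha'(a))$, and so
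$$
D_{\phi_\alpha}(x_i,a)\ge\int_{x_i/2}^{x_i}\big(\phi_\alpha'(u)-\phi_\alpha'(a)\big)\,du\ge\tfrac14x_i\big(1-\phi_\alpha'(a)\big).
$$
The claim now follows from (4). ∎

**Proposition 3** *For large $\alpha$, we have $\|\Phi(x_\alpha-x^*)\|\lesssim\tau$, and there is a nonempty compact convex set $X_\alpha$ with two properties.*

1. *Every $z\in X_\alpha$ satisfies $\Phi z=\Phi x_\alpha$, $\ z_N=x_{\alpha,N}$ and $\Delta(z)\lesssim\tau^2$.*
2. *If $\|x\|\lesssim1$, then $\operatorname{dist}(x,X_\alpha)\lesssim\sqrt{\Delta(x)}+\tau$.*

**Proof:** Hoffman's lemma [20] states that, for a fixed feasible finite system of linear equations and inequalities, the distance to the solution set is at most a constant times the violation. By (3), $X^*$ is defined by $\Phi x=\Phi x^*$ and $\pm\lambda x_i-s_ix_i\le0$. Hence
$$
\operatorname{dist}(x,X^*)\lesssim\|\Phi(x-x^*)\|+f(x)-f^*. \tag{6}
$$
Since $\lambda\|x_\alpha\|_1\le f_\alpha(0)\lesssim1$, Proposition 2 gives $f(\hat x_\alpha)-f^*\lesssim\tau^2$. By (3) and (6), some $\bar x\in X^*$ satisfies $\|x_\alpha-\bar x\|\le C_1\tau$. This proves the first assertion.

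Let $I\subseteq S$ be the union of the supports of all minimizers. Their nonzero entries have the signs of $s$, so averaging produces $z^\circ\in X^*$ with support $I$. Choose $C_2\ge0$ with $C_2|z_i^\circ|\ge C_1+1$ for all $i\in I$, and set
$$
X_\alpha=(1-C_2\tau)X^*+C_2\tau z^\circ+x_\alpha-\bar x .
$$
Every $z\in X_\alpha$ satisfies $\Phi z=\Phi x_\alpha$ and agrees with $x_\alpha$ outside $I$. On $I$ it satisfies $\operatorname{sign}(s_i)z_i\ge\tau$. By (3), $\Delta(z)\le\sum_{i\in I}\psi_i(z_i)\lesssim e^{-\alpha\tau}\lesssim\tau^2$.

Every point of $X^*$ lies within $\mathcal O(\tau)$ of $X_\alpha$. Property 2 thus follows from (4)–(6), because $\Delta(x)\lesssim\sqrt{\Delta(x)}$ on bounded sets. ∎

### 2.3. The algorithm and its energy

> **Algorithm 1** Smoothed LASSO with momentum parameter $r\ge3$.
>
> **1. Initialization:** Fix $\alpha$ and $x_{-1}=x_0$.
>
> **2. For $k=1,\dots,K$:** With $\beta_k=\frac{k-2}{k+r-2}$, set
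> $w_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2})$ and $x_k=w_k-h^2\nabla f_\alpha(w_k)$.
>
> **3. Output:** $x_K$, or its rounding $\hat x_K$.

Put $t_k=hk$ and $p_k=(x_k-x_{k-1})/h$. We shall study subsets of the coordinates, on which the remaining coordinates act as a force. Accordingly, let $F$ be convex with $h^{-2}$-Lipschitz gradient, and consider the forced recursion
$$
\zeta_k=z_{k-1}+h\beta_kv_{k-1},\qquad v_k=\beta_kv_{k-1}-h\big(\nabla F(\zeta_k)+\xi_k\big),\qquad z_k=z_{k-1}+hv_k. \tag{7}
$$
Its energy is $H_k=F(z_k)+\frac12\|v_k\|^2$.

**Proposition 4** *(a) The recursion (7) satisfies*
$$
H_k\le H_{k-1}-\tfrac12(1-\beta_k^2)\|v_{k-1}\|^2-D_F(z_{k-1},\zeta_k)-h\langle\xi_k,v_k\rangle .
$$
*If $\xi_k=0$, one may also subtract $\frac{h^2}2\|\nabla F(z_k)\|^2$ on the right.*

*(b) Suppose $F\ge0$. Let $\bar z_k$ be the projection of $z_k$ onto a nonempty closed convex set $Z$. Put $d_k=z_k-\bar z_k$ and $J_k=\langle d_{k-1},v_k\rangle$. For $\nu\in\{1,2\}$ and $\gamma=2\nu r/(\nu+2)$, define*
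$$
V_k=t_k^\gamma H_k+\tfrac\gamma\nu t_k^{\gamma-1}J_k,
$$
$$
\eta_k=(\nu-1)F(z_{k-1})+F(\bar z_{k-1})-D_F(\bar z_{k-1},\zeta_k)-\langle\xi_k,d_{k-1}\rangle .
$$
*Then $|J_k|\le(\|d_k\|+h\|v_k\|)\|v_k\|$. For large $\alpha$ and $t_{k-1}\ge1$,*
$$
V_k-V_{k-1}\le Cht_k^{\gamma-2}(H_{k-1}+|J_{k-1}|)+\tfrac\gamma\nu ht_k^{\gamma-1}\eta_k-ht_k^\gamma\langle\xi_k,v_k\rangle . \tag{8}
$$

**Proof:** Write $G=\nabla F(\zeta_k)$ and $D=D_F(z_{k-1},\zeta_k)$.

(a) The descent lemma at $\zeta_k$ gives
$$
F(z_k)\le F(z_{k-1})-D+h\langle G,v_k\rangle+\tfrac12\|v_k-\beta_kv_{k-1}\|^2 .
$$
Substituting $hG=\beta_kv_{k-1}-v_k-h\xi_k$ proves the inequality. If $\xi_k=0$, replace the descent lemma by $D_F(\zeta_k,z_k)\ge\frac{h^2}2\|G-\nabla F(z_k)\|^2$ [10, Theorem 2.1.5]. This reads $F(z_k)\le F(\zeta_k)-\frac{h^2}2\|G\|^2-\frac{h^2}2\|\nabla F(z_k)\|^2$, which supplies the extra term.

(b) The map $z\mapsto z-\operatorname{proj}_Zz$ is nonexpansive, so $\|d_k-d_{k-1}\|\le h\|v_k\|$. This gives the bound on $J_k$. By the definition of $D_F$,
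$$
\langle G+\xi_k,d_{k-1}\rangle=\nu F(z_{k-1})-D-\eta_k .
$$
Consequently,
$$
J_k\le\beta_kJ_{k-1}+h\big(\|v_{k-1}\|^2-\nu F(z_{k-1})+D+\eta_k\big).
$$
Combine this with (a), using
$$
t_k^\gamma-t_{k-1}^\gamma=\gamma ht_k^{\gamma-1}+\mathcal O(h^2t_k^{\gamma-2}),\qquad \tfrac12(1-\beta_k^2)=rh/t_k+\mathcal O(h^2/t_k^2),
$$
and $\beta_kt_k^{\gamma-1}-t_{k-1}^{\gamma-1}=\mathcal O(ht_k^{\gamma-2})$. The leading terms in $F(z_{k-1})$ cancel. So do those in $\|v_{k-1}\|^2$, since $\gamma/2-r+\gamma/\nu=0$. The coefficient of $D$ is negative for small $h$. ∎

Apply (a) with $F=\Delta$ and $\xi_k=0$. The total energy
$$
E_k=\Delta(x_k)+\tfrac12\|p_k\|^2
$$
is nonincreasing, and
$$
D_{f_\alpha}(x_{k-1},w_k)+\tfrac{h^2}2\|\nabla f_\alpha(x_k)\|^2\le E_{k-1}-E_k. \tag{9}
$$
In particular $\lambda\|x_k\|_1\le f_\alpha(x_0)\lesssim1$. Thus $x_k$, $p_k$, $w_k$ and $\nabla f_\alpha(w_k)$ are all $\mathcal O(1)$, and $x_k-w_k=\mathcal O(h^2)$.

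**Corollary 1** *Let $a_k=t_k^{-r/3}$. For large $\alpha$ and $t_k\ge1$, we have $E_k\lesssim a_k^2+\tau^2$ and*
$$
\|p_k\|+\|\Phi(x_k-x^*)\|\lesssim a_k+\tau,\qquad \|x_{k,N}\|+\sum_i\psi_i(x_{k,i})\lesssim a_k^2+h^2. \tag{10}
$$
*The bounds (10) also hold with $w_k$ in place of $x_k$.*

**Proof:** Use (8) with $F=\Delta$, $Z=X_\alpha$, $\nu=1$ and $\gamma=2r/3$. Proposition 3 gives $\eta_k\le C\tau^2$ and $|J_k|\lesssim E_k+\tau^2$. Once $t_k$ exceeds a suitable constant, $\tilde V_k=V_k+t_k^\gamma\tau^2$ is therefore comparable to $t_k^\gamma(E_k+\tau^2)$, and
$$
\tilde V_k\le(1+Cht_k^{-2})\tilde V_{k-1}+Cht_k^{\gamma-1}\tau^2 .
$$
Since $\sum ht_k^{-2}\lesssim1$, we obtain $\tilde V_k\lesssim1+t_k^\gamma\tau^2$. For smaller $t_k$, use $E_k\le E_0$. The bounds (10) follow from (3)–(5) and Propositions 1 and 3. ∎

### 2.4. Oscillations of the inactive coordinates

Fix $i\in N$. In the two proofs below, $x_k,w_k,p_k,s,\psi$ refer to this coordinate. Let $b_k$ be the $i$th partial derivative of $q$ at the full vector $w_k$, and put
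$$
F_k(u)=\psi(u)+b_ku,\qquad e_k=F_k(x_k)+\tfrac12p_k^2 .
$$
In this coordinate, step $k$ of Algorithm 1 is an unforced step of (7) for $F_k$. By (10),
$$
|b_k|\lesssim a_k+h,\qquad |b_k-b_{k-1}|\lesssim h(a_k+h). \tag{11}
$$
We first show that the oscillation dies out.

**Proposition 5** *There is a constant $M$ such that, for large $\alpha$ and all $k\ge k_1:=\lceil Mh^{-1-3/(2r+3)}\rceil$,*
$$
\|x_{k,N}\|\lesssim h^2,\qquad\|p_{k,N}\|\lesssim h .
$$

**Proof:** Let $M\ge2$, $j=\lceil k_1/2\rceil$ and $\kappa=\lambda-|s|>0$. Since $r\ge3$,
$$
a_j^3\le a_j^2/t_j\le2h/M .
$$
For $\alpha$ large in terms of $M$, we also have $h\le a_j$, and $|b_k|\le\kappa/4$ for $k\ge j$. The constants below do not depend on $M$.

Proposition 4(a), (10) and (11) give, for $k>j$,
$$
e_k-e_{k-1}\le(b_k-b_{k-1})x_{k-1}-\tfrac{h^2}2F_k'(x_k)^2\le Ch^2/M-\tfrac{h^2}2F_k'(x_k)^2 .
$$
Choose $M_1$ such that $|u|\ge M_1h^2$ implies $\lambda|\phi_\alpha'(u)|\ge\lambda-\kappa/4$, and hence $|F_k'(u)|\ge\kappa/2$.

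If $|x_k|$ and $|x_{k-1}|$ are both below $M_1h^2$, then $e_k\le M_2h^2$ for a constant $M_2$. Otherwise, one of the last two steps dissipates at least $\kappa^2h^2/8$. For large $M$, it follows that
$$
e_k\le\max\{M_2h^2,\ e_{k-2}-\kappa^2h^2/16\},\qquad k\ge j+2 .
$$
The starting values satisfy $e_j,e_{j+1}\lesssim a_j^2\lesssim h^2k_1/M$. For $k\ge k_1$, the last inequality can be iterated at least $k_1/4-1$ times. Hence $e_k\le M_2h^2$ if $M$ is large enough. Since $e_k\ge\frac34\kappa|x_k|+\frac12p_k^2$, the claim follows. ∎

Fix such an $M$, valid for all $i\in N$. For $1/h\le k\le k_1$,
$$
h\lesssim a_k^2/t_k,\qquad a_k\le1/t_k. \tag{12}
$$
In this range, the terms $\tau$ and $h^2$ can be dropped from (10), and $a_k+h\lesssim a_k$ in (11).

Write $\delta u_k=u_k-u_{k-1}$. Before time $k_1$, the oscillation splits into a slowly varying mean and a telescoping part.

**Proposition 6** *Let $\varepsilon_k=ha_k^2/t_k+E_{k-1}-E_k$. For large $\alpha$ there are vectors $m_k,W_k$ with $\|m_k\|\lesssim a_k^2$ and $\|W_k\|\lesssim a_k^3$ for $1/h\le k\le k_1$, such that for $1+1/h\le k\le k_1$,*
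$$
h(w_{k,N}-x_{\alpha,N})=hm_k+\delta W_k+\mathcal O(\varepsilon_k),\qquad \delta m_k=\mathcal O(\varepsilon_k).
$$

**Proof:** By (12), both $h^2$ and $ha_k^3$ are $\mathcal O(\varepsilon_k)$. In particular, $hx_{\alpha,N}=\mathcal O(\varepsilon_k)$. With $G=\psi'(w_k)$,
$$
\delta x_k=hp_k,\qquad \delta p_k=-h(G+b_k)+\mathcal O(ha_k/t_k),\qquad \delta\psi(x_k)=hGp_k+\mathcal O(\varepsilon_k).
$$
The last remainder equals $D_\psi(x_k,w_k)-D_\psi(x_{k-1},w_k)$. Its first term is $\mathcal O(h^2)$, and its second is bounded by (9).

The discrete product rule, (10) and (11) now give, each up to $\mathcal O(\varepsilon_k)$,
$$
\begin{aligned}
\delta e_k&=hGp_k+hb_kp_k-h(G+b_k)p_k=0,\\
\delta\big(p_k\psi(x_k)+\tfrac13p_k^3\big)&=hGp_k^2-hG\psi(w_k)-hGp_k^2=-hG\psi(w_k),\\
\delta(p_kx_k)&=hp_k^2-hGw_k=2he_k-3h\psi(w_k).
\end{aligned}
$$
The last line uses part 1 of Proposition 1 and $e_k=\psi(w_k)+\frac12p_k^2+\mathcal O(a_k^3+h^2)$.

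Insert the last two lines in part 2 of Proposition 1, at $u=w_k$. This gives the claim, with $i$th entries
$$
m_k=\frac{4se_k}{3(\lambda^2-s^2)},\qquad W_k=-\frac{p_k\psi(x_k)+\frac13p_k^3+\frac23sp_kx_k}{\lambda^2-s^2}.
$$
Their size bounds follow from (10). ∎

### 2.5. Convergence rate of the algorithm

**Theorem 1** *For every $\Phi$, $y$, $\lambda>0$, $x_0$ and $r\ge3$, there is a constant $C$ such that, whenever $\alpha\ge2$ and $K\ge C\alpha^{(r+3)/(2r+3)}$,*
$$
f(x_K)-f^*\le C\Big(\frac{\alpha^{r/2}}{K^r}+\frac1\alpha\Big),\qquad
f(\hat x_K)-f^*\le C\Big(\frac{\alpha^{r/2}}{K^r}+\frac{\log^2\alpha}{\alpha^2}\Big).
$$
*The rates of Section 1.1 follow. In particular, $r=3$ and $\alpha=K^{6/5}$ give $f(x_K)-f^*=\mathcal O(K^{-6/5})$.*

**Proof:** The choices of $\alpha$ in Section 1.1 meet the condition for large $K$, because $2r(r+3)<(r+2)(2r+3)$. The iterates are bounded, so we may assume that $\alpha$ is large.

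Let $k_2=\lceil h^{-1}\tau^{-2/r}\rceil$. Then $k_2>k_1$, and $\tau\lesssim t_k^{-r/2}$ for $k\le k_2$. It suffices to prove
$$
E_k\lesssim t_k^{-r}\qquad(k_1\le k\le k_2). \tag{13}
$$
Indeed, monotonicity then gives $E_K\lesssim t_K^{-r}+\tau^2$ for all $K\ge k_1$, and we conclude by (5) and Proposition 2.

Let $k_0=\lceil T/h\rceil$, where the constant $T\ge1$ is chosen below. We apply (8) with $\nu=2$ and $\gamma=r$ on two ranges.

- **First range, $k_0\le k\le k_1$.** Take $z_k=x_{k,S}$, $F(z)=\Delta(z,x_{\alpha,N})$ and $Z=\{x_S:x\in X_\alpha\}$. The force is $\xi_k=\Phi_S^T\Phi_N(w_{k,N}-x_{\alpha,N})=\mathcal O(a_k^2)$.
- **Second range, $k_1\le k\le k_2$.** Take $z_k=x_k$, $F=\Delta$, $Z=X_\alpha$ and $\xi_k=0$.

On either range, let $j$ be the first index, and let $B^2=\max\{1,\max_kt_k^rH_k\}$. By Proposition 3, (4) and (10),
$$
\|v_k\|+\|d_k\|+\|\Phi(x_k-x^*)\|+\|\Phi(w_k-x^*)\|\lesssim Bt_k^{-r/2}. \tag{14}
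$$
Hence $|J_k|\lesssim B^2t_k^{-r}$. For $\ell$ in the range, summing (8) gives
$$
t_\ell^rH_\ell\le t_j^rH_j+\frac{CB^2}T+\frac r2\sum ht_k^{r-1}\eta_k-\sum ht_k^r\langle\xi_k,v_k\rangle, \tag{15}
$$
with $C$ independent of $T$. Here and below, sums run over $j<k\le\ell$, and $o(1)$ refers to $\alpha\to\infty$. Steps 1–4 bound the last two terms by $\mathcal O(B)+o(1)B^2$.

*Step 1: reduction to the penalties.* Let $\Psi_k$ be the sum of $\psi_i(x_{k,i})-\inf\psi_i$ over the coordinates of $z_k$. Pad $d=d_{k-1}$ with zeros if necessary. By (3) and Proposition 3,
$$
F(z_{k-1})\le\tfrac12\|\Phi d\|^2+\Psi_{k-1}+\mathcal O(\tau\|d\|+\tau^2).
$$
The quadratic part of $F$ gives
$$
D_F(\bar z_{k-1},\zeta_k)\ge\tfrac12\|\Phi d\|^2-\mathcal O(h\|v_{k-1}\|\|d\|).
$$
Thus
$$
\eta_k\le\Psi_{k-1}+\mathcal O\big(\tau^2+(\tau+h\|v_{k-1}\|+a_k^2)\|d\|\big).
$$
By (14), the remainder contributes to (15) at most a constant times
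$$
\tau^2t_{k_2}^r+B\tau t_{k_2}^{r/2}+B^2h\log(1/h)+B\sum ht_k^{-1-r/6}=\mathcal O(B)+o(1)B^2 .
$$
Also, $ht_j^{r-1}\Psi_j\lesssim1$ by (10) and (12). It remains to bound $\sum ht_k^{r-1}\Psi_k$ and the work of the force.

*Step 2: the penalties in $S$.* Put $\rho_k=t_k^{r-1}(a_k^2+h^2)$. Then $\rho_k\ge1$ and $\delta\rho_k=\mathcal O(h\rho_k)$. For $i\in S$, the update and (14) give
$$
\delta(\rho_kp_{k,i})=-h\rho_k\psi_i'(w_{k,i})+\mathcal O(Bh\rho_kt_k^{-r/2}).
$$
The numbers $\rho_kt_k^{-r/2}=t_k^{-1-r/6}+h^2t_k^{r/2-1}$ are bounded, and so is $\sum h\rho_kt_k^{-r/2}$. Since $\psi_i'$ has constant sign, telescoping yields
$$
\sum h\rho_k|\psi_i'(w_{k,i})|\lesssim B,\qquad\text{and hence}\qquad\sum\|\delta p_{k,S}\|\lesssim B. \tag{16}
$$
Part 3 of Proposition 1 and (10) now give $\sum ht_k^{r-1}\psi_i(x_{k,i})\lesssim B$.

*Step 3: the penalties in $N$ (second range only).* Let $i\in N$. The minimizer of $\psi_i$ is $\mathcal O(h^2)$, and so is $x_{k,i}$ by Proposition 5. Between these two points, $\psi_i''\gtrsim h^{-2}$. By strong convexity, (9) and (14),
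$$
\psi_i(x_{k,i})-\inf\psi_i\lesssim h^2\psi_i'(x_{k,i})^2\lesssim E_{k-1}-E_k+h^2B^2t_k^{-r}.
$$
Multiply by $ht_k^{r-1}$ and sum by parts, using $E_k=H_k\le B^2t_k^{-r}$. The result is $\mathcal O(hB^2)$.

*Step 4: the work of the force (first range only).* Put
$$
Y_k=\Phi_N^T\Phi_S(z_k-x_{\alpha,S}),\qquad U_k=\Phi_N^T\Phi_Sv_k .
$$
Both are $\mathcal O(Bt_k^{-r/2})$, and $\delta Y_k=hU_k$. By Proposition 6,
$$
h\langle\xi_k,v_k\rangle=\langle m_k,\delta Y_k\rangle+\langle\delta W_k,U_k\rangle+\mathcal O(Bt_k^{-r/2}\varepsilon_k).
$$
Multiply by $t_k^r$ and sum both inner products by parts. We have $\|\delta(t_k^rm_k)\|\lesssim t_k^r\varepsilon_k$ and $t_k^r\|W_k\|\lesssim1$, and the boundary terms are $\mathcal O(B)$. Therefore
$$
\Big|\sum ht_k^r\langle\xi_k,v_k\rangle\Big|\lesssim B+B\sum t_k^{r/2}\varepsilon_k+\sum\big(\|\delta v_k\|+h\|v_{k-1}\|/t_k\big).
$$
The last sum is $\mathcal O(B)$ by (14) and (16). Since $E_k\lesssim a_k^2$, another summation by parts gives
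$$
\sum t_k^{r/2}\varepsilon_k\lesssim1+\sum ht_k^{-1-r/6}\lesssim1 .
$$

*Step 5: conclusion.* Maximizing (15) over $\ell$ gives, on either range,
$$
B^2\le t_j^rH_j+\mathcal O(B)+\big(C/T+o(1)\big)B^2 .
$$
Choose $T\ge4C$, and then take $\alpha$ large. It follows that $B^2\lesssim1+t_j^rH_j$.

On the first range $t_j^rH_j\lesssim1$, so its final energy is $\mathcal O(t_{k_1}^{-r})$. The functions $f_\alpha$ are uniformly Lipschitz on bounded sets. By Proposition 5, including the coordinates in $N$ therefore adds only $\mathcal O(h^2)$ to this energy. Since $h^2\lesssim t_{k_1}^{-r}$ by (12), we get $t_{k_1}^rE_{k_1}\lesssim1$. Hence $B\lesssim1$ on the second range as well, which is (13). ∎

## 3. TIGHTNESS ON A SYNTHESIZED PROBLEM

Both terms in the bound for $x_K$ occur on a single four-dimensional problem.

**Theorem 2** *Let $r\ge3$ with $\cos(\pi r/4)\ne0$; this includes $r=3$. There are a LASSO problem, a starting point and $c>0$ such that, for all large $K$ and every $\alpha>0$,*
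$$
f(x_K)-f^*\ge c\Big(\frac1{1+\alpha}+\min\Big\{1,\frac{\alpha^{r/2}}{K^r}\Big\}\Big)\ge\frac c2K^{-2r/(r+2)} .
$$

**Proof:** The second inequality follows by comparing $\alpha$ with $K^{2r/(r+2)}$.

For the first, take $\lambda=1$, $\Phi=\operatorname{diag}(1,1,2,\omega_0)$ and $x_0=(0,4,4,4)$, where $\omega_0\in(0,1]$ is fixed below. Let $y_1=\frac12$. In each other coordinate, with diagonal entry $\omega$, let the measurement be $3\omega+1/\omega$. Then $x^*=(0,3,3,3)$, and the coordinates evolve independently with $h^{-2}=4+\alpha/2$.

*The bias.* The smoothed objective $F$ of the first coordinate has $F'(0)=-\frac12$. Its first velocity is thus $h/2$. Since $\beta_2=0$, Proposition 4(a) gives $F(x_{K,1})\le F(0)-h^2/8$ for $K\ge2$. By convexity, $x_{K,1}\ge h^2/4$, so
$$
f(x_K)-f^*\ge h^2/8. \tag{17}
$$
This proves the theorem for $\alpha\le K^{2r/(r+2)}$.

*Reduction to a linear recursion.* Suppose $\alpha\ge K$, put $t=hK$, and consider one of the other coordinates. For large $K$, monotonicity of its energy gives $\omega^2(x_k-3)^2+p_k^2\le2\omega^2$, and hence $x_k,w_k\ge1$. Thus $x_k-3$ obeys (7) with $F(u)=\omega^2u^2/2$ and $|\xi_k|\le2e^{-\alpha}$.

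Let $u_k$ be the unforced solution with $u_{-1}=u_0=1$. Proposition 4(a), applied to the difference, gives $\sqrt{H_k}\le\sqrt{H_{k-1}}+\sqrt2h|\xi_k|$. Applied to $u_k$, it bounds the velocity by $\omega$. Therefore
$$
\omega|x_K-3-u_K|\le4te^{-\alpha},\qquad|u_K-1|\le\omega t. \tag{18}
$$
The first bound is exponentially small in $K$.

*The oscillation.* Let $R_j$ be the Gegenbauer polynomial of degree $j$ and parameter $r/2$, normalized by $R_j(1)=1$. It satisfies
$$
(j+r-1)R_j(z)=(2j+r-2)zR_{j-1}(z)-(j-1)R_{j-2}(z).
$$
With $\sin\vartheta=h\omega$, induction gives
$$
u_K=\cos^{K+1}\!\vartheta\;R_{K-1}(\cos\vartheta),
$$
a representation due to Kindermann [21]. By [22, Theorem 8.21.13], there is $c_r>0$ such that, uniformly for $1/j\le\vartheta\le\pi/2$,
$$
R_j(\cos\vartheta)=c_r(j\sin\vartheta)^{-r/2}\Big[\cos\big((j+\tfrac r2)\vartheta-\tfrac{\pi r}4\big)+\mathcal O\big((j\sin\vartheta)^{-1}\big)\Big].
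$$
If $\alpha\ge K^{2r/(r+2)}$, then $Kh^2\to0$ uniformly as $K\to\infty$. For $\omega\in\{1,2\}$ and $t\ge2$, we obtain
$$
u_K=c_r(\omega t)^{-r/2}\big[\cos(\omega t-\pi r/4)+\mathcal O(1/t)+o(1)\big].
$$
If $\cos(t-\pi r/4)=0$, then $\cos(2t-\pi r/4)=-\cos(\pi r/4)\ne0$. By periodicity, the sum of the squares of these two cosines has a positive minimum. Hence there is $T_0\ge2$, independent of $\omega_0$, such that these two coordinates contribute at least a constant times $t^{-r}$ whenever $t\ge T_0$.

Finally, set $\omega_0=1/(2T_0)$. If $t\le T_0$, then (18) shows that the last coordinate contributes at least $\omega_0^2/16$. Since $t^{-r}\asymp\alpha^{r/2}/K^r$, the proof is complete. ∎

### 3.1. Dependence of the constant on the problem

The constant in [9] depends only on $n$, $\lambda$, $\sigma$ and $\|x_0-x^*\|$. In the example above, none of these depends on $\omega_0$. Now let the problem vary with $K$ and $\alpha$, by taking $\omega_0=1/(2\max\{1,t\})$.

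For $\alpha\le K$, (17) gives an error of order at least $1/K$. For $\alpha\ge K$, we have $\omega_0^2\gtrsim1/K$, so (18) still applies and gives the same conclusion. Any rate better than $1/K$ for $x_K$ must therefore involve further information about the problem, as the constant in Theorem 1 does.

The rounded output improves on $1/K$ even without an error-bound constant. For $r=3$, the classical estimate [9, Proposition 2] is $\Delta(x_K)\le2h^{-2}\|x_0-x_\alpha\|^2/(K+1)^2$. Inserting it in our Proposition 2, with $\alpha=K^{2/3}$, gives
$$
f(\hat x_K)-f^*=\mathcal O(K^{-4/3}\log^2K).
$$
Here the constant depends only on $n$, $\lambda$, $\sigma$, $\|x_0\|$ and $\|y\|$.

## 4. CONCLUSIONS

With the right smoothing parameter, smoothed LASSO converges at the rate $K^{-6/5}$ on every problem, and this exponent cannot be improved. Accuracy $\epsilon$ thus takes $\mathcal O(\epsilon^{-5/6})$ iterations instead of $\mathcal O(\epsilon^{-1})$, which confirms, for each fixed problem, the suggestion made in [9]. The gain comes from dissipation that is absent from the continuous-time model. A larger momentum parameter and one final rounding give every exponent below 4 at the same cost per iteration. We have not determined the exact exponent of the rounded output.
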